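\documentclass[3p,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bone}{\boldsymbol{1}}

\begin{document}

\begin{frontmatter}
\title{Completing the Square in Continuous Rank-One Quadratic Knapsack Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Monabbati's structure theorem for the rank-one
quadratic knapsack problem with its knapsack constraint removed. Completing a
square at one explicit number gives a lower bound on the objective, and one of
the candidate points named in the theorem attains it. The argument covers all
three parts of the theorem at once, allows linear coefficients of either sign,
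and identifies every optimal solution. As consequences, we recover the
$O(n\log n)$ bound for this problem and solve the full knapsack problem exactly
in $O(n^2\log n)$ time by two bisections.
\end{abstract}
\end{frontmatter}

\section{Introduction}

In the continuous quadratic knapsack problem (QKP), a quadratic objective is
minimized over the intersection of a box and a hyperplane:
\begin{equation}\label{eq:qkp}
\begin{aligned}
\text{minimize}\quad & \tfrac12 x^\top Qx-c^\top x,\\
\text{subject to}\quad & a^\top x=b,\quad 0\le x\le u.
\end{aligned}
\end{equation}
The data are a symmetric matrix $Q$, vectors $a,c,u\in\RR^n$ with $u>0$, and a
scalar $b$. For a positive diagonal $Q$, the problem amounts to a piecewise
linear equation in one Lagrange multiplier. Helgason et al.~\cite{HKL} solve
this equation in $O(n\log n)$ time by sorting its breakpoints, and
Brucker~\cite{Brucker} lowers the bound to $O(n)$. Megiddo and Tamir~\cite{MT}
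obtain linear time for separable convex quadratic programs with a fixed number
of linear equations.

Among nonseparable problems, Schoot Uiterkamp et al.~\cite{SGH} treat strictly
convex allocation problems whose objective contains squared sums of variables.
Sharkey et al.~\cite{SRG} allow a linear objective plus an arbitrary function
of one linear form. Their method takes $O(n^2\log n)$ time when that function
is a square.

Our subject is the case $Q=qq^\top$, with every $q_i\ne0$, studied by
Monabbati~\cite{Mon}. Scaling and translating the variables
turns~\eqref{eq:qkp} into
\begin{equation}\label{eq:r1}
\begin{aligned}
\text{minimize}\quad & f(x)=\tfrac12(\bone^\top x)^2-c^\top x,\\
\text{subject to}\quad & a^\top x=b,\quad 0\le x\le u.
\end{aligned}
\end{equation}
The main theorem of that paper \cite[Theorem~2.5]{Mon}\footnote{We use the
numbering of the version that contains the two-variable Lemma~2.2. In the
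version without that lemma, the theorem is numbered 2.4.} concerns the
\emph{bounded version} of~\eqref{eq:r1}, which has no equality constraint. It
says that one of at most two explicit points is optimal. The proof there, the
only one we know of in the literature, has four stages. It finds the best
vertex in a chain of vertices of the box, analyzes the Karush--Kuhn--Tucker
(KKT) system in two variables, and minimizes over a two-dimensional face. It
then reduces an arbitrary point to that face by an exchange argument and
further case-by-case estimates.

We replace all four stages by one inequality. The tool is classical: completing
the square is the Lagrangian bound for the constraint $y=\bone^\top x$, and its
equality case is the KKT threshold rule, familiar from Dantzig's solution of
the linear knapsack problem~\cite{Dantzig} and from merit-order dispatch in
electricity markets. What shortens the proof is that the threshold can be
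written down in advance, as the point of an interval nearest to a partial sum
of~$u$. There is then no optimality system to solve, no feasible point to
rearrange, and no need to compare the candidates.

Section~\ref{sec:box} contains the whole proof, which relies on no outside
result. Section~\ref{sec:alg} is an application: it derives a two-phase
algorithm for~\eqref{eq:r1}. Running times count arithmetic operations and
comparisons.

\section{Optimal solutions of the bounded version}\label{sec:box}

The problem of this section is
\begin{equation}\label{eq:box}
\begin{aligned}
\text{minimize}\quad & f(x)=\tfrac12(\bone^\top x)^2-c^\top x,\\
\text{subject to}\quad & 0\le x\le u.
\end{aligned}
\end{equation}
Number the variables so that $c_1\ge\dots\ge c_n$, and put $c_0=+\infty$ and
$c_{n+1}=-\infty$. We do not need the assumption $c_n\ge0$ made in~\cite{Mon}.
With $e_i$ the $i$th unit vector, write
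\[
U_k=\sum_{i=1}^k u_i,\qquad x^{(k)}=\sum_{i=1}^k u_ie_i\qquad(0\le k\le n).
\]
One preliminary inequality is enough.

\begin{lem}\label{lem:square}
Let $0\le m\le n$, and let $s$ be a real number with $c_{m+1}\le s\le c_m$.
Every feasible $x$ satisfies
\begin{equation}\label{eq:bound}
f(x)\ge-\tfrac12s^2+\sum_{i=1}^m(s-c_i)u_i.
\end{equation}
Equality holds if and only if
\begin{equation}\label{eq:equality}
\bone^\top x=s\qquad\text{and}\qquad x_i=x^{(m)}_i\ \text{ whenever }c_i\ne s.
\end{equation}
\end{lem}

\begin{proof}
We have
\[
f(x)=\tfrac12(\bone^\top x-s)^2-\tfrac12s^2+\sum_{i=1}^n(s-c_i)x_i.
\]
The square is nonnegative. Since $s-c_i\le0$ for $i\le m$ and $s-c_i\ge0$ for
$i>m$, each term of the sum is smallest at $x_i=x_i^{(m)}$, and only there
unless $c_i=s$.
\end{proof}

Following~\cite{Mon}, set
\[
G_k=U_{k-1}+\tfrac12u_k-c_k\qquad(1\le k\le n),
\]
and let $\bar n$ be the first index with $G_{\bar n}\ge0$. If there is none,
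put $\bar n=n+1$. From now on $m=\bar n-1$. The candidate points are
\begin{align*}
\bar x&=x^{(m-1)}+\delta_1e_m,
 &\delta_1&=\min\{c_m-U_{m-1},\,u_m\} &&(\text{defined if }m\ge1),\\
\tilde x&=x^{(m)}+\delta_2e_{m+1},
 &\delta_2&=\max\{c_{m+1}-U_m,\,0\} &&(\text{defined if }m<n).
\end{align*}
For $c_n\ge0$, the next statement is \cite[Theorem~2.5]{Mon}.

\begin{thm}\label{thm:main}
The candidates are feasible, and the optimal value of~\eqref{eq:box} is as
follows.
\begin{enumerate}
\item[(i)] If $1<\bar n\le n$, it is $\min\{f(\bar x),f(\tilde x)\}$.
\item[(ii)] If $\bar n=1$, it is $f(\tilde x)$. Here
$\tilde x=\min\{c_1,u_1\}e_1$ when $c_1\ge0$.
\item[(iii)] If every $G_k$ is negative, it is $f(\bar x)$. Here
$\bar x=x^{(n-1)}+\min\{c_n-U_{n-1},u_n\}e_n$.
\end{enumerate}
\end{thm}

\begin{proof}
The inequalities $G_m<0$ (if $m\ge1$) and $G_{m+1}\ge0$ (if $m<n$) read
\begin{equation}\label{eq:half}
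c_m-U_{m-1}>\tfrac12u_m,\qquad c_{m+1}-U_m\le\tfrac12u_{m+1}.
\end{equation}
They give $0\le\delta_1\le u_m$ and $0\le\delta_2\le u_{m+1}$, so the candidates
are feasible. For $m=0$ they give $c_1\le u_1$, hence the form of $\tilde x$
in~(ii).

Let $s$ be the point of $[c_{m+1},c_m]$ nearest to $U_m$.
\begin{itemize}
\item If $U_m>c_m$, then $m\ge1$, $s=c_m$ and $\bar x=x^{(m)}+(s-U_m)e_m$.
\item If $U_m<c_{m+1}$, then $m<n$, $s=c_{m+1}$ and
$\tilde x=x^{(m)}+(s-U_m)e_{m+1}$.
\item Otherwise $s=U_m$, and each candidate that is defined equals $x^{(m)}$.
\end{itemize}
In each case the point displayed satisfies~\eqref{eq:equality}. It therefore
attains the lower bound~\eqref{eq:bound} and is optimal.
\end{proof}

The main theorem is now proved. The same argument yields more, which we state
with the notation $[t]_0^v=\min\{\max\{t,0\},v\}$.

\begin{cor}\label{cor:formula}
Let $m$ and $s$ be as in the preceding proof.
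\begin{enumerate}
\item[(i)] The optimal value of~\eqref{eq:box} is
$f(x^{(m)})-\frac12(U_m-s)^2$. The optimal solutions are exactly the feasible
points that satisfy~\eqref{eq:equality}.
\item[(ii)] One optimal solution is given by
$x_i^*=[\,c_i-U_{i-1}\,]_0^{u_i}$, $i=1,\dots,n$.
\end{enumerate}
\end{cor}

\begin{proof}
(i) The bound~\eqref{eq:bound} is attained, and its right-hand side equals
$f(x^{(m)})-\frac12(U_m-s)^2$.

(ii) In the three cases above, $\delta_1=u_m$ except in the first, and
$\delta_2=0$ except in the second. So the optimal point found is always
$(u_1,\dots,u_{m-1},\delta_1,\delta_2,0,\dots,0)$, with $\delta_1$ omitted if
$m=0$ and $\delta_2$ omitted if $m=n$. By~\eqref{eq:half}, $x_m^*=\delta_1$ and
$x_{m+1}^*=\delta_2$. For $i<m$ we have $c_i\ge c_m>U_{m-1}\ge U_i$, so
$x_i^*=u_i$. For $i>m+1$ we have $c_i\le c_{m+1}<U_{m+1}\le U_{i-1}$, so
$x_i^*=0$.
\end{proof}

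The running time in \cite[Theorem~2.6]{Mon} follows at once.

\begin{thm}
Problem~\eqref{eq:box} is solvable in $O(n\log n)$ time.
\end{thm}

\begin{proof}
Sort $c$, then evaluate the formula of Corollary~\ref{cor:formula}(ii) in one
pass.
\end{proof}

\section{The algorithm}\label{sec:alg}

The method of~\cite{Mon} brackets an optimal multiplier of~\eqref{eq:r1} by an
$O(n^2\log n)$ plane sweep over the crossings of the lines
$\lambda\mapsto c_i+\lambda a_i$, and then approximates the multiplier
numerically. We keep these crossings and the division into two phases.
Corollary~\ref{cor:formula} lets us carry out each phase by bisection, and the
answer is exact.

\subsection{Lagrangian dual}

Put $c_i(\lambda)=c_i+\lambda a_i$ and $f_\lambda(x)=f(x)-\lambda a^\top x$.
Let $X(\lambda)$ be the set of minimizers of $f_\lambda$ over $0\le x\le u$.
This set is convex because $f_\lambda$ is convex. The dual function is
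\[
\phi(\lambda)=\lambda b+\min_{0\le x\le u}f_\lambda(x).
\]
If the order of the variables and the index $m$ are determined from
$c(\lambda)$, Corollary~\ref{cor:formula}(i) gives
\[
\phi(\lambda)=\lambda b+f_\lambda(x^{(m)})
-\tfrac12\operatorname{dist}\bigl(U_m,[c_{m+1}(\lambda),c_m(\lambda)]\bigr)^2.
\]
The three positions of $U_m$ relative to the interval correspond to the three
types in \cite[Theorem~3.1]{Mon}. Our algorithm does not evaluate $\phi$. It
uses the standard sufficiency criterion of Everett~\cite{Everett} instead.

\begin{lem}\label{lem:suff}
If $x\in X(\lambda)$ and $a^\top x=b$, then $x$ solves~\eqref{eq:r1} and
$\lambda$ maximizes~$\phi$.
\end{lem}

\begin{proof}
For every $\mu\in\RR$ and every $z$ feasible for~\eqref{eq:r1}, we have
$\phi(\mu)\le\mu b+f_\mu(z)=f(z)$. Equality holds for $(\mu,z)=(\lambda,x)$.
\end{proof}

\subsection{The two phases}

If $a=0$, problem~\eqref{eq:r1} is infeasible or coincides with~\eqref{eq:box},
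so let $a\ne0$. Over the box, $a^\top x$ ranges from $b^-=\sum_{a_i<0}a_iu_i$
to $b^+=\sum_{a_i>0}a_iu_i$. We assume feasibility, that is,
$b^-\le b\le b^+$. Set
\[
M=\max_{i:\,a_i\ne0}\frac{|c_i|+\bone^\top u}{|a_i|}.
\]
Let $-M=t_0<\dots<t_N=M$ consist of $\pm M$ and those crossings
$(c_j-c_i)/(a_i-a_j)$, $a_i\ne a_j$, that lie between them. Then $N=O(n^2)$.

For $J_r=[t_{r-1},t_r]$, order the variables by decreasing $c_i(\lambda)$ at
the midpoint of $J_r$, breaking ties by index. A difference
$c_i(\lambda)-c_j(\lambda)$ either vanishes identically or has no zero in the
interior of $J_r$, so this order is valid on the whole closed interval. Let
$W_i^r$ be the sum of the $u_j$ over the variables $j$ preceding $i$, and define
\begin{equation}\label{eq:path}
y_i^r(\lambda)=[\,c_i+\lambda a_i-W_i^r\,]_0^{u_i}.
\end{equation}
By Corollary~\ref{cor:formula}(ii), $y^r(\lambda)\in X(\lambda)$ for all
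$\lambda\in J_r$.

If $a_i>0$, then $c_i(M)\ge\bone^\top u$, so $y_i^N(M)=u_i$. If $a_i<0$, then
$c_i(M)<0$, so $y_i^N(M)=0$. At $-M$ the two signs exchange roles. Hence
\begin{equation}\label{eq:ends}
a^\top y^1(t_0)=b^-\le b\le b^+=a^\top y^N(t_N).
\end{equation}

Say that an ordered pair $z,z'$ \emph{brackets} $b$ if
$a^\top z\le b\le a^\top z'$. If the ends of a list of $K\ge2$ vectors bracket
$b$, then bisection finds two consecutive entries that do so. At each step it
computes a middle entry and keeps a half whose ends still bracket $b$. Only
$O(\log K)$ entries are ever computed. Algorithm~\ref{alg:main} applies this at
most twice. Its second phase is the breakpoint search of~\cite{HKL}, which is
available because~\eqref{eq:path} has the same form as in the separable problem.

\begin{algorithm}[ht]
\caption{An exact two-phase algorithm for problem~\eqref{eq:r1}.}
\label{alg:main}
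\begin{algorithmic}[1]
\STATE Compute $t_0<\dots<t_N$ by sorting.
\STATE \textbf{Phase I.} Bisect the list
$y^1(t_0),y^1(t_1),y^2(t_1),y^2(t_2),\dots,y^N(t_{N-1}),y^N(t_N)$.
Let $z,z'$ be the pair found and $\lambda_a\le\lambda_b$ their arguments.
\IF{$\lambda_a<\lambda_b$, so that $[\lambda_a,\lambda_b]=J_r$ for some $r$,}
\STATE \textbf{Phase II.} Sort the ends of $J_r$ together with the at most $2n$
points of $J_r$ where $c_i(\lambda)-W_i^r\in\{0,u_i\}$ for some $i$ with
$a_i\ne0$.
\STATE Bisect the list of values of $y^r$ at these points. Replace
$z,z',\lambda_a,\lambda_b$ by the pair found and its arguments.
\ENDIF
\STATE Choose $\theta\in[0,1]$ with $(1-\theta)a^\top z+\theta a^\top z'=b$.
\RETURN $x=(1-\theta)z+\theta z'$ and
$\lambda=(1-\theta)\lambda_a+\theta\lambda_b$.
\end{algorithmic}
\end{algorithm}

\begin{thm}
Algorithm~\ref{alg:main} returns an optimal solution of~\eqref{eq:r1} and a
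maximizer of $\phi$ in $O(n^2\log n)$ time. In particular, the interval found
in Phase~I contains an optimal multiplier.
\end{thm}

\begin{proof}
The ends of the first list bracket $b$ by~\eqref{eq:ends}, and the ends of the
second list are the pair found in Phase~I. So both bisections are valid,
$\theta$ exists, and $a^\top x=b$. If Phase~II is skipped, then $z$ and $z'$
lie in the convex set $X(\lambda)$, and so does $x$. Otherwise $y^r$ is affine
on the final interval $[\lambda_a,\lambda_b]$, so
$x=y^r(\lambda)\in X(\lambda)$. Lemma~\ref{lem:suff} gives optimality in both
cases.

Step~1 takes $O(n^2\log n)$ time. The rest consists of sorting $O(n)$ numbers
and computing $O(\log n)$ vectors~\eqref{eq:path}, each in $O(n\log n)$ time.
\end{proof}

The following instance shows why Phase~I lists each crossing twice.

\begin{exm}
Take $c=(1,1)$, $u=(2,2)$, $a=(1,-1)$ and $b=0$. Then
$(t_0,t_1,t_2)=(-5,0,5)$, and the list is $(0,2),(0,1),(1,0),(2,0)$. The two
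middle entries belong to $X(0)$ and bracket $b$, but neither satisfies
$a^\top x=b$. Their average $(\frac12,\frac12)$ is the optimal solution.
\end{exm}

\begin{rem}
The bound $O(n^2\log n)$ matches those of~\cite{Mon,SRG}, and we do not claim
that it is the best available. With the extra variable $y=\bone^\top x$,
problem~\eqref{eq:r1} becomes a separable convex problem with two equations,
the kind of structure exploited by the linear-time methods of~\cite{MT}.
\end{rem}

\section{Conclusions}

The structure theorem for the bounded rank-one problem follows from completing
the square at the point of $[c_{\bar n},c_{\bar n-1}]$ nearest to
$U_{\bar n-1}$. The quantities $G_k$ serve only to make the candidates
feasible, and ties and negative coefficients need no separate treatment. The
proof also gives the full solution set and a coordinatewise formula for one
solution. That formula reduces the knapsack problem to sorting and two
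bisections. We have not tested the resulting algorithm numerically.

\end{document}
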